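\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfa}{{\mathbf A}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Stochastic Domination for Walks on\\ Expander-Permutation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\beta$-independence property says that an expander walk with eigenvalue bound $\alpha=1-\beta$ stays in sets of densities $\mu_i$ with probability at most $\prod(\alpha+\beta\mu_i)$. We ask whether there is a coupling behind this inequality: are the visits to these sets stochastically dominated by independent trials with success probabilities $\alpha+\beta\mu_i$? We show that they are, for every $\alpha<1$, when the densities are below a constant depending only on $\alpha$, and also when every $\alpha+\beta\mu_i$ is at most $1/2-\sqrt\alpha$. For sets of a common density $\mu$, domination with some success probability less than~1 is guaranteed if and only if $\mu\leq(1-\alpha)/(1+\alpha)$. When $\alpha\leq1/100$, the least such probability is exactly $\mu+\alpha\max(\mu,1-\mu)$ throughout this range. The results allow a vertex permutation after each step of the walk. We also obtain a sharp reverse hitting bound and a conditional expectation bound for monotone functions.
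\end{abstract}

\section{Introduction}

Let $U_0,U_1,\ldots,U_{t-1}$ be a random walk, started at a uniform vertex, on an expander graph whose nontrivial eigenvalues have magnitude at most $\alpha$, and put $\beta=1-\alpha$. Let $T_i$ be a vertex set of density $\mu_i$ and $Z_i$ be the indicator of $\{U_i\in T_i\}$. Then
\begin{equation}
\label{betaind}
\prob\{Z_0=\cdots=Z_{t-1}=1\}\leq\prod_{i<t}(\alpha+\beta\mu_i).
\end{equation}
Compton \cite{compton} calls this form of the hitting property {\em $\beta$-independence}. He shows that it persists on hybrid expander-permutation graphs, where a vertex permutation follows each step. These are the graphs that Goldreich et al.\ \cite{gilvz} use to amplify one-way permutations.

The right side of (\ref{betaind}) is itself a probability: it is the chance that independent trials $Y_i\in\{0,1\}$, with success probabilities $p_i=\alpha+\beta\mu_i$, all succeed. We ask whether such trials can be coupled with the walk so that $Z_i\leq Y_i$ for every $i$. By Strassen's theorem \cite{strassen}, this is the same as asking that
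\begin{equation}
\label{dom}
\expec\,\psi(Z_0,\ldots,Z_{t-1})\leq\expec\,\psi(Y_0,\ldots,Y_{t-1})
\end{equation}
for every increasing function $\psi$ on $\{0,1\}^t$. When (\ref{dom}) holds for independent trials with success probabilities $p_i$, we say that $Z$ is {\em dominated by} $(p_i)$. Inequality (\ref{betaind}) is the case where $\psi$ is a conjunction.

To see what is gained, list the edges of a large square in $\mathbb Z^2$ in any order and declare edge $i$ open if $Z_i=1$. Take $\alpha=0.1$ and $\mu_i=0.4$, so $p_i=0.46$. Summing (\ref{betaind}) over paths says nothing about the probability of an open crossing of the square, because there are too many paths. Domination compares the open edges with subcritical percolation, so this probability is exponentially small in the side length \cite{kesten}.

Domination does not follow from $\beta$-independence. Let $U_0,\ldots,U_{t-1}$ be uniform bits conditioned to have odd sum. They satisfy (\ref{betaind}) for all $T_i\subseteq\{0,1\}$ once $(1+\alpha)^t\geq2$. But at least one of them equals~1, so they are not dominated by any $(p_i)$ with all $p_i<1$. The obvious couplings for walks also fail. One would like each step to jump to a uniform vertex with probability $\beta$, but a walk on a sparse graph cannot do that. One would like to bound the probability that $Z_i=1$ given the earlier $Z_j$, but this may be~1, as when $Z_{i-1}=1$ and $T_i$ is the neighborhood of $T_{i-1}$.

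Our first main result, Theorem~\ref{main}, shows that $Z$ is nevertheless dominated by $(\alpha+\beta\mu_i)$ in each of three cases: when all $\mu_i$ are below a constant $\mu_*(\alpha)>0$; when all $\alpha+\beta\mu_i\leq1/2-\sqrt\alpha$; and when the sets have a common density $\mu$ with $(1-\alpha^2)(1-\mu)\geq1/2$. With no hypothesis on the densities, we may take $p_i=\min(1,\frac32(\alpha+\mu_i))$.

Some hypothesis is needed for the exact constant. Let $p^*(\mu,\alpha)$ be the least $p$ that works for all walks and all sets of density $\mu$. Our second main result, Theorem~\ref{threshold}, shows for every $\alpha$ that $p^*<1$ precisely when $\mu\leq(1-\alpha)/(1+\alpha)$. For $\alpha\leq1/100$ it gives the whole function:
\begin{equation}
\label{formula}
p^*(\mu,\alpha)=\left\{
\begin{array}{ll}
\alpha+\beta\mu, & \mbox{if $\mu\leq1/2$},\\
(1+\alpha)\mu, & \mbox{if $1/2\leq\mu\leq(1-\alpha)/(1+\alpha)$},\\
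1, & \mbox{otherwise}.
\end{array}\right.
\end{equation}
For these $\alpha$, then, the $\beta$-independence constant is correct up to density $1/2$ and no further, and $p^*$ jumps from $1-\alpha$ to~1 at the critical density. The lower bounds need only one graph, one permutation, and one set at a time.

The proof uses a reverse hitting bound, Theorem~\ref{reverse}. Alon, Feige, Wigderson, and Zuckerman \cite{afwz} showed that a walk stays in a sequence of sets of density $\sigma>6\alpha$ with probability at least $\sigma(\sigma-2\alpha)^{t-1}$, and Ta-Shma and Zadicario \cite{tz} improved this for densities near~1. We obtain $\sigma(\sigma-\alpha(1-\sigma))^{t-1}$ for all $\sigma\geq2\alpha/(1+\alpha)$. (This expression appears in \cite{afwz} for a single set in an undirected graph, with a parity restriction on $t$.) The bound is attained if, in addition, $\sigma\leq1/(1+\alpha)$, and below $2\alpha/(1+\alpha)$ the probability can be~0.

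Other comparisons between expander walks and independent samples bound the number of visits \cite{gillman,leon}, or treat restricted classes of tests with an additive error \cite{cpt,gv}. Inequality (\ref{dom}) covers every increasing test and has no error term; the cost is the shift from $\mu_i$ to $p_i$. The closest work in probability is that of Liggett, Schonmann, and Stacey \cite{lss}, who prove domination for processes with finite-range dependence and also find a discontinuous threshold. We borrow their idea of adding randomness to a process and conditioning on the modified past rather than the true one. Liggett and Steif \cite{ls} show that conjunctions determine domination under a positive correlation hypothesis, which our walks need not satisfy, and Broman \cite{broman} treats hidden Markov chains with two states. We know of no earlier result that derives (\ref{dom}) from an eigenvalue bound.

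The paper is arranged as follows. Section~\ref{hitting} proves the hitting bounds. Section~\ref{coupling} passes from $\beta$-independence to domination. Section~\ref{examples} constructs the graphs that limit domination, and Section~\ref{exact} proves (\ref{formula}). Section~\ref{condexp} gives the conditional expectation bound, and Section~\ref{conclusion} states what remains open.

\section{Walks and Hitting Bounds}
\label{hitting}

Throughout, $0<\alpha<1$, $\beta=1-\alpha$, and
$$
\mu_c=\frac{1-\alpha}{1+\alpha},\qquad \nu_c=1-\mu_c=\frac{2\alpha}{1+\alpha}.
$$
Let $V$ be a finite set with uniform probability measure $\pi$. The {\em density} of $S\subseteq V$ is $\pi(S)$. For a real function $f$ on $V$, write $\bar f$ or $\expec f$ for its mean, and put $f^\perp=f-\bar f$, $f_+=\max(f,0)$, and $\|f\|^2=\expec f^2$. Functions are row vectors, so if $f$ is the density of a random vertex and $\bfa$ is a transition matrix, then $f\bfa$ is the density one step later.

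\begin{definition}
An {\em $\alpha$-walk} is a Markov chain $U_0,\ldots,U_{t-1}$ on $V$, with $U_0$ uniform, whose transition matrices $\bfa_i$ (from time $i$ to time $i+1$) are doubly stochastic and satisfy $\|(f\bfa_i)^\perp\|\leq\alpha\|f^\perp\|$ for all $f$.
\end{definition}

An {\em $(N,d,\alpha)$-expander} is a $d$-regular graph on $N$ vertices whose random walk is an $\alpha$-walk. Its {\em hybrid} with a vertex permutation $F$ has an edge from $u$ to $F(v)$ for each neighbor $v$ of $u$. Permutations preserve means and norms, so the walk on a hybrid is an $\alpha$-walk, even if the graph and the permutation change at every step. In this section $\bfa$ is any matrix allowed by the definition.

The first lemma is the argument of Lemmas 3.3 and 3.4 in \cite{compton}.

\begin{lemma}
\label{upper}
If $f$ is supported on $T$, then for every $S\subseteq V$,
$$
\|(f\bfa)\one_S\|^2\leq(\alpha+\beta\pi(T))\,(\alpha+\beta\pi(S))\,\|f\|^2.
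$$
\end{lemma}

\begin{proof}
Let $g=(f\bfa)\one_S$. By the Cauchy-Schwarz inequality,
$$
\|g\|^2=\expec((f\bfa)g)\leq\bar f\bar g+\alpha\|f^\perp\|\|g^\perp\|
\leq(\bar f^2+\alpha\|f^\perp\|^2)^{1/2}(\bar g^2+\alpha\|g^\perp\|^2)^{1/2}.
$$
Now $\bar f^2+\alpha\|f^\perp\|^2=\alpha\|f\|^2+\beta\bar f^2\leq(\alpha+\beta\pi(T))\|f\|^2$, and likewise for $g$ and $S$.
\end{proof}

We will use one decomposition several times. Let $S$ have density $\sigma=1-\tau$, with $0<\sigma<1$. Given $f$, set $b=\expec(f\one_S)$ and $e=(f-b/\sigma)\one_S$. Call $e$ the {\em fluctuation of $f$ on $S$}. It is the orthogonal projection of $f$ onto the functions of mean~0 supported on $S$. These are orthogonal to $1$ and to $\one_S$, so
\begin{equation}
\label{fluct}
\|(f\one_S)^\perp\|^2=\frac{\tau}{\sigma}\,b^2+\|e\|^2,\qquad
\|f^\perp\|^2\geq\frac{(b-\sigma\bar f)^2}{\sigma\tau}+\|e\|^2.
\end{equation}

For lower bounds we change a sign in the quadratic form used above. Define
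$$
Q(f)=\bar f^2-\alpha\|f^\perp\|^2,\qquad C=\{f\mid\bar f\geq0,\ Q(f)\geq0\}.
$$
Functions in the cone $C$ may take negative values.

\begin{lemma}
\label{cone}
Let $S$ have density $\sigma\geq\nu_c$ and put $r=\sigma-\alpha(1-\sigma)$. If $f\in C$, then $g=(f\bfa)\one_S$ is in $C$ and
$$
r^2Q(f)\leq Q(g)\leq(r/\sigma)\,\bar g^2.
$$
\end{lemma}

\begin{proof}
The case $\sigma=1$ is immediate, so let $\tau=1-\sigma>0$. The hypothesis on $\sigma$ says that $r\geq\alpha$. Put $a=\bar f$, write $\bar g=\sigma a+x$, and let $e$ be the fluctuation of $f\bfa$ on $S$. Since $\alpha\|f^\perp\|^2\geq\|(f\bfa)^\perp\|^2/\alpha$, (\ref{fluct}) gives
$$
Q(g)=\frac r\sigma(\sigma a+x)^2-\alpha\|e\|^2,\qquad
Q(f)\leq a^2-\frac{x^2}{\alpha\sigma\tau}-\frac{\|e\|^2}{\alpha}.
$$
The first relation gives the upper bound on $Q(g)$. Combining the two and using $\sigma-r=\alpha\tau$,
$$
Q(g)-r^2Q(f)\geq\frac{r}{\alpha\tau}(\alpha\tau a+x)^2+\frac{r^2-\alpha^2}{\alpha}\|e\|^2\geq0.
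$$
Finally, $Q(f)\geq0$ implies $|x|\leq a\sqrt{\alpha\sigma\tau}\leq\sigma a$, so $\bar g\geq0$.
\end{proof}

\begin{theorem}
\label{reverse}
Let $S_i$ have density $\sigma_i\geq\nu_c$ for $i<t$, and put $r_i=\sigma_i-\alpha(1-\sigma_i)$. Every $\alpha$-walk satisfies
$$
\prob\{\bigwedge_{i<t}U_i\in S_i\}\geq\left(\frac{\sigma_0\,\sigma_{t-1}}{r_0\,r_{t-1}}\right)^{1/2}\prod_{i<t}r_i.
$$
\end{theorem}

\begin{proof}
Let $f_0=\one_{S_0}$ and $f_{i+1}=(f_i\bfa_i)\one_{S_{i+1}}$. The probability in question is $\bar f_{t-1}$. We have $Q(f_0)=\sigma_0r_0$, so Lemma~\ref{cone} gives
$(r_{t-1}/\sigma_{t-1})\bar f_{t-1}^2\geq Q(f_{t-1})\geq\sigma_0r_0\prod_{1\leq i<t}r_i^2$.
\end{proof}

\section{From $\beta$-Independence to Domination}
\label{coupling}

Theorem~\ref{main} is the goal of this section. Fix an $\alpha$-walk and sets $T_i$ of density $\mu_i$. Put $B_i=V\setminus T_i$, $\nu_i=1-\mu_i$, and $q_i=1-p_i$. For convenience, let $\bfa_{t-1}$ be any further matrix allowed by the definition. When discussing a single step we drop the subscript $i$ and write
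$$
f_T=(f\one_T)\bfa,\qquad f_B=(f\one_B)\bfa.
$$

For a real function $f$ on $V$ and a function $\psi$ of the coordinates $i,\ldots,t-1$, define
$$
\Lambda_i(f,\psi)=\expec\big(f(U_i)\,\psi(Z_i,\ldots,Z_{t-1})\big).
$$
When $i=t$, $\psi$ is a constant and $\Lambda_t(f,\psi)=\bar f\psi$. Call $w$ {\em admissible at time $i$} if $\Lambda_i(w,\psi)\geq0$ for all $\psi\geq0$. Nonnegative functions are admissible.

In the next lemma, think of $f$ as the density of $U_i$ given $Y_0,\ldots,Y_{i-1}$, and of $w$ as the mass for which we set $Y_i=1$ although $Z_i=0$. The lemma allows both to take negative values.

\begin{lemma}
\label{split}
Let $K_0,\ldots,K_t$ be sets of functions of mean~$1$, with $1\in K_0$. Suppose that for every $i<t$ and $f\in K_i$ there are $g,h\in K_{i+1}$, and $w$ admissible at time $i+1$, such that
\begin{equation}
\label{spliteq}
f_T+w=p_ih,\qquad f_B-w=q_ig.
\end{equation}
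Then $Z$ is dominated by $(p_i)$.
\end{lemma}

\begin{proof}
We show by downward induction that $\Lambda_i(f,\psi)\leq\expec\,\psi(Y_i,\ldots,Y_{t-1})$ for $f\in K_i$ and increasing $\psi$. Equality holds at $i=t$. For $i<t$, let $\psi_0\leq\psi_1$ be the increasing functions obtained by fixing coordinate $i$ to 0 and 1. Since $\Lambda_{i+1}(w,\psi_1-\psi_0)\geq0$,
\begin{align*}
\Lambda_i(f,\psi)&=\Lambda_{i+1}(f_T,\psi_1)+\Lambda_{i+1}(f_B,\psi_0)\\
&\leq p_i\Lambda_{i+1}(h,\psi_1)+q_i\Lambda_{i+1}(g,\psi_0).
\end{align*}
Apply the induction hypothesis to both terms. The case $i=0$, $f=1$ is (\ref{dom}).
\end{proof}

The simplest choice of $w$ is a multiple of $f_B$.

\begin{lemma}
\label{proportional}
Let $\gamma>0$. Suppose that at each step either $p=1$, or $p<1$ and
\begin{itemize}
\item[\textup{(a)}] $p\geq\mu+\alpha\gamma\sqrt{\mu\nu}$,
\item[\textup{(b)}] $\mu\leq(1+\alpha^2\gamma^2)^{-1}-(1+\gamma^2)^{-1}$,
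\item[\textup{(c)}] $\alpha\gamma+q\sqrt{\mu/\nu}\leq p\gamma$.
\end{itemize}
Then $Z$ is dominated by $(p_i)$.
\end{lemma}

\begin{proof}
Let every $K_i$ consist of the $f\geq0$ with $\bar f=1$ and $\|f^\perp\|\leq\alpha\gamma$. If $p=1$, take $w=f_B$, $h=f\bfa$, and $g=1$. Otherwise, (a) shows that $b=\expec(f\one_B)\geq\nu-\alpha\gamma\sqrt{\mu\nu}\geq q$. Put
$$
v=(q/b)f\one_B,\qquad w=(f\one_B-v)\bfa\geq0.
$$
Then (\ref{spliteq}) holds with $g=v\bfa/q$ and $h=(f-v)\bfa/p$, which are nonnegative and have mean~1. It remains to show that $\|v^\perp\|\leq q\gamma$ and $\|(f-v)^\perp\|\leq p\gamma$.

Let $s=b^2/\|f\one_B\|^2$. By the Cauchy-Schwarz inequality,
$$
1=\bar f\leq\sqrt\mu\,\|f\one_T\|+\sqrt s\,\|f\one_B\|\leq\sqrt{\mu+s}\,\|f\|.
$$
Since $\|f\|^2\leq1+\alpha^2\gamma^2$, (b) gives $s\geq(1+\gamma^2)^{-1}$. Hence $\|v^\perp\|^2=q^2/s-q^2\leq q^2\gamma^2$.

Next, $f-v=(f-(q/\nu)\one_B)-(q/b)e$, where $e$ is the fluctuation of $f$ on $B$. As $e$ is also an orthogonal projection of $(f-(q/\nu)\one_B)^\perp$ and $0\leq q/b\leq1$,
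$$
\|(f-v)^\perp\|\leq\|(f-(q/\nu)\one_B)^\perp\|\leq\alpha\gamma+q\sqrt{\mu/\nu}\leq p\gamma.\qedhere
$$
\end{proof}

To reach the constant $\alpha+\beta\mu_i$ with unequal densities, we will choose $w$ so that it avoids adding mass where $f_T$ is already large.

\begin{theorem}
\label{main}
For every $0<\alpha<1$ there is a $\mu_*=\mu_*(\alpha)>0$ such that the following hold for all $\alpha$-walks and all sets $T_i$.
\begin{itemize}
\item[\textup{(i)}] If every $\mu_i\leq\mu_*$, then $Z$ is dominated by $(\alpha+\beta\mu_i)$.
\item[\textup{(ii)}] If every $\alpha+\beta\mu_i\leq1/2-\sqrt\alpha$, then $Z$ is dominated by $(\alpha+\beta\mu_i)$.
\item[\textup{(iii)}] If every $\mu_i=\mu$ and $(1-\alpha^2)(1-\mu)\geq1/2$, then $Z$ is dominated by $(\alpha+\beta\mu)$.
\item[\textup{(iv)}] In all cases, $Z$ is dominated by $(\min(1,\alpha+\sqrt{\alpha\mu_i}+\mu_i))$.
\end{itemize}
\end{theorem}

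\begin{proof}
In parts (i)--(iii), $p_i=\alpha+\beta\mu_i$.

\medskip\noindent
(i) Let $L=2/(1-\alpha^2)$ and fix $R$ so large that
\begin{equation}
\label{bigR}
1+\alpha\sqrt{R+L}+\sqrt L/\beta<\sqrt R.
\end{equation}
Set $T_t=\emptyset$ and $p_t=\alpha$. Let $K_i$ consist of the $f\geq0$ with
$$
\bar f=1,\qquad\|f\|^2\leq R+L,\qquad\|f\one_{T_i}\|^2\leq Rp_i/\alpha.
$$
Asymptotic notation refers to $\mu_*\to0$, with bounds depending only on $\alpha$, and each inequality below holds once $\mu_*$ is small enough.

Take $f\in K_i$ and write $T'=T_{i+1}$, $p'=p_{i+1}$. Let $m$ and $b=1-m$ be the means of $f_T$ and $f_B$. Then $m\leq\sqrt\mu\,\|f\|=O(\sqrt{\mu_*})$ and $p=\alpha+O(\mu_*)$. Put $\theta=\alpha+\mu_*^{1/4}\leq1$ and $H=f_T+\theta f_B$. We have $\|H\|^2\leq\bar H^2+\alpha^2\|f\one_T+\theta f\one_B\|^2$, so
\begin{align*}
\|H\|^2/p^2&\leq1+(1-\alpha^2)\|f\one_T\|^2+\alpha^2\|f\|^2+o(1)\\
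&\leq1+R+\alpha^2L+o(1)\ \leq\ R+L.
\end{align*}

Let $u=s\theta f_B\one_{T'}$, where $s\in[0,1]$ is least such that
$$
\|(H-u)\one_{T'}\|^2\leq p^2Rp'/\alpha.
$$
There is such an $s$, because Lemma~\ref{upper} shows that $s=1$ satisfies the inequality. If $s>0$, equality holds. Since $u$ and $H-u$ are nonnegative, we then have
$$
\|u\|^2\leq\|H\one_{T'}\|^2-\|(H-u)\one_{T'}\|^2\leq p^2(R+L)-p^2R\leq L.
$$
So in all cases $\|u\|\leq\sqrt L$ and $\bar u=O(\sqrt{\mu_*})$. The nonnegative function $\theta f_B-u$ therefore has mean $\theta-O(\sqrt{\mu_*})\geq p$. As $m\leq p$, we may choose $s'\in[0,1]$ so that $w=s'(\theta f_B-u)$ has mean $p-m$.

Define $g$ and $h$ by (\ref{spliteq}); both have mean~1. From $0\leq ph\leq H-u$ we get $h\in K_{i+1}$. Also $qg=(1-s'\theta)f_B+s'u\geq0$, and taking means shows $1-s'\theta\leq q/b$. Thus
$$
\|g\|\leq\|f_B\|/b+\|u\|/q\leq1+\alpha\sqrt{R+L}+\sqrt L/\beta+o(1)\leq\sqrt R
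$$
by (\ref{bigR}). Hence $g\in K_{i+1}$, and Lemma~\ref{split} applies.

\medskip\noindent
(ii) Put $\delta=\alpha/\beta$ and consider the convex functional
$$
\Phi(f)=\expec\big((f-1)_+^2+2(f-1)_+\big)=\max_{S\subseteq V}\big(\|f_+\one_S\|^2-\pi(S)\big).
$$
The second expression shows that $\Phi(f)\leq\delta$ if and only if
\begin{equation}
\label{allsets}
\|f_+\one_S\|^2\leq(\alpha+\beta\pi(S))/\beta\quad\mbox{for all $S\subseteq V$}.
\end{equation}
Let every $K_i$ be the set $K$ of real $f$ with $\bar f=1$, $\Phi(f)\leq\delta$, and $\|f^\perp\|^2\leq\delta$.

Take $f\in K$ and put $H=(f_+\one_T)\bfa$, so $H\geq0$ and $H\geq f_T$. By (\ref{allsets}), $\|f_+\one_T\|^2\leq p/\beta$. Since $\beta p-\mu=\alpha(\nu-p)\geq0$, we have $\bar H\leq\sqrt{\mu p/\beta}\leq p$. Choose $\lambda\in[0,1]$ so that
$$
h=\max(H/p,\lambda)
$$
has mean~1. Then (\ref{spliteq}) holds with $w=ph-f_T\geq0$ and $g=(f\bfa-ph)/q$.

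By Lemma~\ref{upper}, $H/p$ satisfies (\ref{allsets}), so $\Phi(h)=\Phi(H/p)\leq\delta$. Because $h\geq0$ has mean~1, $\expec(1-h)_+^2\leq\expec(1-h)_+=\expec(h-1)_+$. It follows that $\|h^\perp\|^2\leq\Phi(h)\leq\delta$, so $h\in K$. We need two more bounds on $h$:
$$
\expec|h^\perp|\leq\Phi(h)\leq\delta,\qquad
\|h^\perp\|^2\leq\|H^\perp\|^2/p^2\leq\alpha\delta/p.
$$
The second uses the fact that taking a maximum with a constant cannot increase variance.

Let $D=q-p$. By hypothesis $D\geq2\sqrt\alpha$ and $\sqrt\alpha\leq1/2$. Thus $\|g^\perp\|\leq(\alpha+p)\sqrt\delta/q\leq\sqrt\delta$. Write $g$ as the convex combination
$$
g=\frac pq\,(1-h^\perp)+\frac Dq\left(1+\frac{(f\bfa)^\perp}{D}\right).
$$
If $\bar u=0$, then $\Phi(1+u)\leq\expec|u|+\|u\|^2\leq\|u\|+\|u\|^2$. Therefore,
$$
q\,\Phi(g)\leq p\delta+\alpha\delta+\alpha\sqrt\delta+\alpha^2\delta/D
=\delta\,\big(p+\alpha+\sqrt{\alpha\beta}+\alpha^2/D\big).
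$$
The last three terms in parentheses total at most $(\frac12+1+\frac18)\sqrt\alpha\leq D$. Hence $\Phi(g)\leq\delta$ and $g\in K$, and Lemma~\ref{split} applies.

\medskip\noindent
(iii) We may assume $\mu>0$. Use Lemma~\ref{proportional} with $\gamma=\sqrt{\nu/\mu}$. Conditions (a) and (c) are equalities. Condition (b) reads $2\mu\leq\mu/(\mu+\alpha^2\nu)$, which is the hypothesis.

\medskip\noindent
(iv) With $\gamma=\alpha^{-1/2}$, the conditions of Lemma~\ref{proportional} become
\begin{equation}
\label{critical}
p\geq\mu+\sqrt{\alpha\mu\nu},\qquad\mu\leq\mu_c,\qquad p\geq\alpha+q\sqrt{\alpha\mu/\nu}.
\end{equation}
Suppose $p=\alpha+\sqrt{\alpha\mu}+\mu<1$. The first condition is clear. The second holds because $\alpha+\alpha\mu+\mu<1$, and the third because $q\leq\nu$.
\end{proof}

\section{Expander-Permutation Graphs That Limit Domination}
\label{examples}

In this section and the next, all sets $T_i$ have the same rational density $\mu=1-\nu$, with $0<\mu<1$.

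\begin{definition}
$p^*(\mu,\alpha)$ is the least $p$ such that $Z$ is dominated by $(p,\ldots,p)$ for every $\alpha$-walk, of any length, and all sets $T_i$ of density $\mu$.
\end{definition}

We will describe our examples by matrices. The following lemma turns them into graphs.

\begin{lemma}
\label{lift}
Let $\bfa$ be a symmetric stochastic matrix on $V$ with rational entries such that $\|(f\bfa)^\perp\|\leq\alpha\|f^\perp\|$ for all $f$. There is a simple $(N,d,\alpha)$-expander on a set $V\times V'$ such that the first coordinate of its walk moves according to $\bfa$, whatever the second coordinate.
\end{lemma}

\begin{proof}
Write the entries of $\bfa$ as $k_{uv}/D$ with integers $k_{uv}$ and $D$. Take a large prime $\ell\equiv1\pmod{2D}$ and let $H_1,\ldots,H_D$ be the cosets of the $D$-th powers in $\mathbb F_\ell^*$. Each is closed under negation. In $V\times\mathbb F_\ell$, join $(u,x)$ to $(v,y)$ when $x-y\in H_j$ for some $j\leq k_{uv}$. This graph is simple and $(\ell-1)$-regular, and its first coordinate moves according to $\bfa$.

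The Fourier transform on $\mathbb F_\ell$ splits the transition matrix into blocks. The trivial character gives $\bfa$. The sum of any other additive character over $H_j$ has magnitude at most $\sqrt\ell$, by the standard Gauss sum estimate \cite[Chapter~5]{lidl}. So the other blocks have absolute row sums at most $D\sqrt\ell/(\ell-1)$, which is less than $\alpha$ for large $\ell$.
\end{proof}

A permutation of $V$ acts on the first coordinate, so the lemma lifts hybrids too.

\begin{proposition}
\label{lower}
The following bounds hold, even if $p^*$ is defined using only hybrids of simple $(N,d,\alpha)$-expanders and a single set $T_i=T$.
\begin{itemize}
\item[\textup{(i)}] If $\mu\leq\mu_c$, then $p^*(\mu,\alpha)\geq\mu+\alpha\max(\mu,\nu)$.
\item[\textup{(ii)}] If $\mu>\mu_c$, then $p^*(\mu,\alpha)=1$.
\end{itemize}
\end{proposition}

\begin{proof}
Domination implies that the walk stays in $T$ with probability at most $p^t$, and in $B=V\setminus T$ with probability at least $q^t$.

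\medskip\noindent
(i) Let $a\in(0,\alpha]$ be rational. Consider the chain that stays put with probability $a$ and otherwise jumps to a uniform vertex. It stays in $T$ with probability $\mu(\mu+a\nu)^{t-1}$. Letting $t\to\infty$ gives $p\geq\mu+a\nu$.

Next let $\chi=(\one_B-\nu)/\sqrt{\mu\nu}$ and consider the matrix with entries
\begin{equation}
\label{anti}
(1-a\chi(u)\chi(v))/|V|.
\end{equation}
Its nonzero eigenvalues are $1$ and $-a$. It is stochastic when $a\mu\leq\nu$ and $a\nu\leq\mu$, in particular when $1/2\leq\mu\leq\mu_c$. Its walk stays in $B$ with probability $\nu(\nu-a\mu)^{t-1}$, so $p\geq\mu+a\mu$. Apply Lemma~\ref{lift} to both chains and let $a\to\alpha$.

\medskip\noindent
(ii) Choose a rational $a\leq\alpha$ with $\nu<2a/(1+a)$. We discretize the function
$$
\Gamma(x,y)=\big(xy-a^2(1-x)(1-y)\big)_+
$$
on $[0,1]^2$, which belongs to a known family of copulas \cite[Section~4.2]{nelsen}. With $c(x)=x+a^2(1-x)$, we have $\Gamma(x,y)=\int_0^y\kappa_x$, where $\kappa_x$ equals $c(x)$ on the interval $(1-x/c(x),1]$ and 0 elsewhere. Both $c(x)$ and $x/c(x)$ increase with $x$, so $\kappa_x$ does too. For $x\leq x'$,
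\begin{equation}
\label{cov}
\int_0^1\kappa_x=x,\qquad\int_0^1\kappa_x\kappa_{x'}-xx'=xc(x')-xx'=a^2x(1-x').
\end{equation}

Take $n$ so that $k=\nu n$ is an integer and $k+1\leq2an/(1+a)$. On $V=\{1,\ldots,n\}$ define
$$
\bfa_{uv}=n\int_{(v-1)/n}^{v/n}\big(\kappa_{u/n}-\kappa_{(u-1)/n}\big).
$$
This matrix is stochastic. Its entries are $n$ times the mixed second differences of $\Gamma$, so it is symmetric and rational. The indicators of the sets $\{1,\ldots,u\}$ form a basis for the functions on $V$. By (\ref{cov}), the linear map sending the $u$-th indicator to $\kappa_{u/n}$ multiplies all covariances by $a^2$. We obtain $f\bfa$ by applying this map to $f$ and averaging over intervals of length $1/n$. Hence $\|(f\bfa)^\perp\|\leq a\|f^\perp\|$.

If $x+y=2z$ and $z\leq a/(1+a)$, then
$$
xy-a^2(1-x)(1-y)=(1-a^2)xy+a^2(2z-1)\leq z^2-a^2(1-z)^2\leq0.
$$
Since $\bfa_{uv}\leq n\Gamma(u/n,v/n)$, it follows that $\bfa_{uv}=0$ whenever $u+v\leq k+1$.

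Let $B=\{1,\ldots,k\}$. Define $F(v)=k+1-v$ on $B$ and $F(v)=v$ elsewhere. If the hybrid walk steps from $u\in B$ to $F(v)\in B$, then $v>k+1-u$, so $F(v)<u$. The walk therefore never has $k+1$ consecutive vertices in $B$. The same is true after lifting by Lemma~\ref{lift}, which forces $q=0$.
\end{proof}

\begin{remark}
These examples show that Theorem~\ref{reverse} is sharp for a common density $\sigma=\nu$. Matrix (\ref{anti}) with $a=\alpha$ attains the bound when $\nu_c\leq\sigma\leq1/(1+\alpha)$, and part (ii) gives probability~0 when $\sigma<\nu_c$. The permutation matters in part (ii). In an undirected expander, a set of density $\nu>\alpha/(1+\alpha)$ contains an edge, since $\expec((\one_B\bfa)\one_B)\geq\nu(\nu-\alpha\mu)$, and the walk can cross that edge any number of times.
\end{remark}

\section{The Domination Threshold}
\label{exact}

We now match Proposition~\ref{lower}(i) for densities near and above $1/2$. Throughout this section,
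$$
\eta=\alpha\max(\mu,\nu),\qquad p=\mu+\eta,\qquad q=\nu-\eta.
$$
Two lemmas are required. The first uses a function $w$ that may take negative values.

\begin{lemma}
\label{middle}
If $\alpha\leq1/6$ and $2/5\leq\mu\leq1-3\alpha$, then $Z$ is dominated by $(p)$.
\end{lemma}

\begin{proof}
Both $\mu$ and $\nu$ are at least $\nu_c$. If $u\in C$, then $u\bfa_i$ is admissible at time $i+1$. Indeed, the weight it gives to any value of $(Z_{i+1},\ldots,Z_{t-1})$ is the mean of a function obtained from $u$ by repeating the operation in Lemma~\ref{cone}, and so is nonnegative.

Put $\rho=\sqrt{\mu/\nu}$, $\gamma=\max(\rho,1/\rho)$, and $M=1+\eta/(q\mu^2)$. We claim
\begin{equation}
\label{numerics}
\alpha\rho^2M^2\leq1,\qquad\alpha\gamma+q\rho\leq p\gamma.
\end{equation}
If $\mu\leq1/2$, then $\rho\leq1$ and $M=1+\alpha/(\beta\mu^2)\leq9/4$, which gives the first inequality; the second is an equality. If $\mu\geq1/2$, then $\nu\geq3\alpha$ and $q\geq2\alpha$ give
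$$
\alpha\rho^2M^2\leq\frac\mu3\left(1+\frac1{2\mu}\right)^2\leq\frac34,
$$
and the second inequality reduces to $\nu\leq\mu$.

Let every $K_i$ consist of the real $f$ with $\bar f=1$ and $\|f^\perp\|\leq\alpha\gamma=\eta/\sqrt{\mu\nu}$. For such an $f$, write $\expec(f\one_B)=q+\Delta$ and let $e$ be the fluctuation of $f$ on $B$. By (\ref{fluct}),
$$
\mu\nu\|e\|^2\leq\eta^2-(\eta-\Delta)^2\leq2\eta\Delta.
$$
In particular $\Delta\geq0$. By (\ref{fluct}) again,
$$
\|(f\one_B)^\perp\|^2\leq\rho^2\big((q+\Delta)^2+2\eta\Delta/\mu^2\big)\leq\rho^2(q+M\Delta)^2.
$$
Split $f\one_B=u+v$, where
$$
u=\Delta+\frac{M\Delta}{q+M\Delta}(f\one_B)^\perp,\qquad
v=q+\frac{q}{q+M\Delta}(f\one_B)^\perp.
$$
Then $\|u^\perp\|\leq\rho M\Delta$, so $u\in C$ by (\ref{numerics}). Also $\|v^\perp\|\leq q\rho\leq q\gamma$ and $\|(f-v)^\perp\|\leq\alpha\gamma+q\rho\leq p\gamma$. Apply Lemma~\ref{split} with $w=u\bfa$, $g=v\bfa/q$, and $h=(f-v)\bfa/p$.
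\end{proof}

Near the critical density we use a different coupling, which treats each stretch of time spent in the sets $B_i$ as a unit.

\begin{lemma}
\label{runs}
If $\alpha\leq1/100$ and $\nu_c\leq\nu\leq3\alpha$, then $Z$ is dominated by $(p)$.
\end{lemma}

\begin{proof}
Let $X_i=1-Z_i$, with $X_{-1}=0$, and write $X_{<i}=(X_0,\ldots,X_{i-1})$. A {\em run} of a binary sequence is a maximal interval of ones. We will delete runs of $X$ to obtain $X'\leq X$ with independent coordinates of mean $q$. Then $Y=1-X'$ is the required coupling.

We first need two estimates. Condition on any value of $X_{<i}$ and let $\varphi$ be the conditional density of $U_{i-1}$ (for $i=0$, take $\varphi=1$). By Lemma~\ref{cone}, $\varphi\in C$, so $\|\varphi^\perp\|^2\leq1/\alpha$. The conditional density $f$ of $U_i$ thus has $\|f^\perp\|^2\leq\alpha$, and
\begin{equation}
\label{rare}
\prob\{X_i=1\mid X_{<i}\}\leq\nu+\sqrt{\alpha\nu}\leq0.05.
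\end{equation}
If $X_{i-1}=0$, these bounds at time $i-1$ give $\|\varphi\|^2\leq(1+\alpha)/0.95^2\leq2$, so $Q(\varphi)\geq0.99$. (For $i=0$, $Q(\varphi)=1$.) Also $q/\nu=1-\alpha\mu/\nu\leq1-\mu/3\leq0.68$. Apply Lemma~\ref{cone} $k$ times, with $\sigma=\nu$ and $r=q$. The conditional probability that $X_i=\cdots=X_{i+k-1}=1$ is at least $(Q(\varphi)\nu/q)^{1/2}q^k\geq1.2\,q^k$. Together with (\ref{rare}), this shows that for every interval $I\subseteq\{0,\ldots,t-1\}$ of length $k\geq1$ starting at $i$,
\begin{equation}
\label{plenty}
\prob\{I\mbox{ is a run of }X\mid X_{<i}\}\geq1.14\,q^k\quad\mbox{whenever $X_{i-1}=0$}.
\end{equation}

Examine the runs of $X$ from left to right. Keep a run $I$ starting at $i$ with a probability $\theta(I,X'_{<i})$, using coins independent of the walk, and let $X'$ be the indicator of the kept runs. Let $X^*$ have independent coordinates of mean $q$. We define $\theta$ by induction on $i$, so that the collection of runs of $X'$ starting before $i$ has the same distribution as the corresponding collection for $X^*$. In particular, $X'_{<i}$ is distributed as $X^*_{<i}$.

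Suppose this holds for $i$, and fix a value of the collection. If one of its runs contains $i-1$, neither sequence can have a run starting at $i$. Otherwise, fixing the collection amounts to conditioning on an event $E=\{X'_{<i}=y\}$. Under the corresponding condition, a given interval $I$ of length $k$ starting at $i$ is a run of $X^*$ with probability at most $q^k$. These events are disjoint for different $k$. So we can choose each $\theta(I,y)\in[0,1]$ to match the probabilities, provided
\begin{equation}
\label{enough}
\prob\{I\mbox{ is a run of }X\mid E\}\geq q^k.
\end{equation}

For $j\leq i$, the event $E_j=\{X_{j-1}=0,\ X'_{<j}=y_{<j}\}$ is determined by $X_{<j}$ and the coins. Hence (\ref{rare}), at times $j$ and later, and (\ref{plenty}), at time $j$, remain valid given $E_j$. If $E$ occurs and $X_{i-1}=1$, then $i-1$ lies in a deleted run. If that run starts at $j$, then $E_j$ occurs, $X_j=\cdots=X_{i-1}=1$, and $y_j=\cdots=y_{i-1}=0$. For such $j$, the induction hypothesis gives $\prob(E_j)\leq\prob\{X'_{<j}=y_{<j}\}=\prob(E)/p^{i-j}$. Since $p\geq0.97$,
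$$
\prob\{X_{i-1}=1\mid E\}\leq\sum_{l\geq1}(0.05/0.97)^l<0.06.
$$
Thus $\prob(E_i\mid E)\geq0.94$, and (\ref{enough}) follows from (\ref{plenty}) because $0.94\cdot1.14>1$.
\end{proof}

Collecting these results gives the threshold theorem.

\begin{theorem}
\label{threshold}
Let $0<\alpha<1$ and let $0<\mu<1$ be rational.
\begin{itemize}
\item[\textup{(i)}] $p^*(\mu,\alpha)<1$ if and only if $\mu\leq(1-\alpha)/(1+\alpha)$.
\item[\textup{(ii)}] If $\alpha\leq1/100$ and $\mu\leq(1-\alpha)/(1+\alpha)$, then
$$
p^*(\mu,\alpha)=\mu+\alpha\max(\mu,1-\mu).
$$
\item[\textup{(iii)}] The same equality holds if $\alpha\leq1/6$ and $\mu\leq1-3\alpha$, or if $(1-\alpha^2)(1-\mu)\geq1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\mu\leq\mu_c$, then $\alpha\mu<\nu$, so every success probability close enough to~1 satisfies (\ref{critical}). With Lemma~\ref{proportional} and Proposition~\ref{lower}(ii), this proves (i).

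Each hypothesis in (ii) and (iii) implies $\mu\leq\mu_c$; for the last one, use $4\alpha(1-\alpha)\leq1$. So the lower bounds come from Proposition~\ref{lower}(i). Theorem~\ref{main}(iii) gives the upper bound when $(1-\alpha^2)(1-\mu)\geq1/2$, which includes the case $\alpha\leq1/6$, $\mu\leq2/5$. Lemma~\ref{middle} completes (iii), and Lemma~\ref{runs} then completes (ii).
\end{proof}

\section{A Monotone Conditional Expectation Bound}
\label{condexp}

Compton uses $\beta$-independence to bound the expectation of a random variable by the tails of its conditional expectations. His truncation argument, with domination in place of $\beta$-independence, applies to monotone combinations of many random variables. As in \cite{compton}, we regard $\expec(\xi|U_i)$ as a function on $V$.

\begin{corollary}
Let $\xi_0,\ldots,\xi_{t-1}$ be random variables with values in $[0,1]$, defined on the same space as an $\alpha$-walk. Take $\varepsilon_i\geq0$, and put $W_i=\expec(\xi_i|U_i)$ and $T_i=\{W_i>\varepsilon_i\}$. Let $Y_i$ be independent trials with success probabilities supplied for these sets by any applicable part of Theorem~\ref{main} or~\ref{threshold}. If $\psi$ is increasing on $[0,1]^t$ and $1$-Lipschitz in each coordinate, then
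$$
\expec\,\psi(\xi_0,\ldots,\xi_{t-1})\leq\expec\,\psi(Y_0,\ldots,Y_{t-1})+\sum_{i<t}\varepsilon_i.
$$
\end{corollary}

\begin{proof}
Replacing each $\xi_i$ by $\xi_iZ_i$ lowers $\psi$ by at most $\sum_i\xi_i(1-Z_i)$, and $\expec(\xi_i(1-Z_i))=\expec(W_i\one_{B_i})\leq\varepsilon_i$. Since $\xi_iZ_i\leq Z_i$, the result follows from (\ref{dom}).
\end{proof}

\begin{remark}
When $p_i=\alpha+\beta\mu_i$, taking the $\xi_i$ equal and $\psi=\min$ recovers the bound of Theorem~2.2(ii) in \cite{compton}. More generally, $\xi_i$ may indicate that an adversary who sees the whole walk solves the $i$-th of $t$ problems. Taking $\psi$ to be the multilinear extension of a monotone Boolean function bounds the probability that the solved problems satisfy that function.
\end{remark}

\section{Conclusion}
\label{conclusion}

For sufficiently small sets, the $\beta$-independence of every expander-permutation walk comes from a coupling with independent trials. Two questions remain. We have proved (\ref{formula}) at all densities only for $\alpha\leq1/100$. It is a lower bound for every $\alpha$, and we do not know whether it is always exact. We also do not know whether, with unequal densities $\mu_i\leq\mu_c$, the visits are always dominated by $(\mu_i+\alpha\max(\mu_i,1-\mu_i))$. Inequality (\ref{betaind}) and Theorem~\ref{reverse} confirm this for conjunctions and disjunctions.

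\end{document}
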